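\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Pairwise Independence Tests Suffice for Causal Inference on Additive Time Series, up to Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear causal discovery from residuals rests on theorems in which the residual is independent of all regressors jointly. The TiMINo algorithm of Peters, Janzing and Sch\"olkopf checks much less: it tests the residual against one lagged variable at a time. We ask what these bivariate tests certify when the regression is additive. We answer at the population level, for bounded mechanisms and noise that has a Gaussian component or a monotone heavy tail.
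(1) \emph{Soundness:} A fit that passes the pairwise tests uses only true ancestors of its target. This holds with arbitrary hidden series, feedback, non-additive mechanisms and a wrong lag order. It needs neither faithfulness nor smoothness.
(2) \emph{Completeness:} In a fully observed additive model with Lipschitz mechanisms and an acyclic summary graph, the pairwise tests recover the graph, instantaneous effects included, unless a mechanism is a periodic function. The exception is exact: every periodic mechanism is missed in some model.
For Gaussian noise the recovery result extends to mechanisms with linear parts. There, ``periodic'' has to be replaced by ``almost periodic''.
\end{abstract}

\section{Introduction}
Let $X^i_t$, $i\in V$, be finitely many time series, each value being a function of its direct causes plus independent noise. This is the additive noise case of the time series models with independent noise (TiMINo) of \citet{PJS}. To find out which series causes which, their algorithm regresses one series on its own past and on the past and present of the others. If the residual is independent of the other series, the series is declared a sink and removed. If no series qualifies, the algorithm declines to answer.

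The theory behind this procedure concerns independence of the residual from a whole vector of variables. With $d$ series and order $p$, this vector has more than $dp$ coordinates. The procedure itself never looks at that vector. It shifts one series against the residual and runs a bivariate test for each series and each shift \citep[Section~5.1]{PJS}. This keeps every test two-dimensional, but pairwise independence is much weaker than joint independence. We therefore study the following

\medskip\noindent
{\bf Problem:} {\it Can a wrong causal model pass all the pairwise tests? If so, for which mechanisms?}
\medskip

We treat additive regression, the version called TiMINo-gam. Two things could go wrong. The fit could use a variable that is not a cause. Theorem~\ref{thm:sound} excludes this, even when parts of the system are hidden. Or the fit could be right, while the influence of its residual on the other series escapes every single test. Theorem~\ref{thm:periodic} shows that this does happen, and that in bounded Lipschitz systems it can happen exactly for the periodic mechanisms. Together they prove that the algorithm is correct with the tests it actually performs (Theorem~\ref{thm:full}). They also give a guarantee for the partial discovery procedure of \citet{PJS}, whose analysis was left open there.

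Section~\ref{sec:existing} reviews earlier work. Section~\ref{sec:main} states the two main theorems, and Section~\ref{sec:alg} applies them to the algorithm. The examples in Section~\ref{sec:ex} show where the results stop. All proofs are in the appendix.

\section{Residual tests: existing results}\label{sec:existing}

\subsection{Linear models}
For linear mixtures of independent sources, pairwise independence implies joint independence. \citet{Comon} derived this from the Darmois--Skitovich theorem, and DirectLiNGAM \citep{Shimizu} can work with pairs of variables for the same reason. Linear non-Gaussian time series are treated by \citet{Hyv}. These arguments need every variable to be a linear form in the noises.

\subsection{Nonlinear models}
\citet{Hoyer} and \citet{Zhang} identify the direction between two variables through a differential equation for smooth densities and mechanisms. \citet{Mooij} introduced the removal of sinks, and \citet{Peters14} proved it correct given an oracle for joint independence. Their identifiability proof, like that of Theorem~1(i) in \citet{PJS}, conditions on other variables to reach the bivariate case. Pairwise independence does not survive this conditioning. For causal additive models with Gaussian noise, \citet{CAM} identify the graph from the residual variances of additive regressions, which depend on bivariate marginals only. Their method compares likelihoods within a fully observed model and does not check the model.

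\subsection{Hidden variables}
\citet{Maeda} show that additive regressions and independence tests can avoid wrong arrows in the presence of hidden variables. They assume that two residuals depending on a common noise variable are dependent (their Assumption~2). \citet{SB} use independence of residuals as a proxy for causal well-specification and set aside Gaussian and other exceptional distributions.

\subsection{Limitations of existing results}
The results above on residual tests are linear, or require a joint test in a fully observed system, or assume that accidental independences do not occur. We are not aware of a proof that pairwise tests suffice in a nonlinear model without such an assumption, or of a description of what they miss. The conditions below concern only the noise laws and the individual mechanisms.

\section{Pairwise tests for additive fits}\label{sec:main}
We write $a=(i,t)\in V\times\Z$ for a node and $X_a=X^i_t$. Throughout,
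\begin{equation}\label{eq:model}
X^i_t=F^i_t+N^i_t,\qquad F^i_t=f_i\big(\text{parents of }X^i_t\big).
\end{equation}
The finitely many parents lie at times $\le t$, and the resulting \emph{full time graph} is acyclic. The \emph{summary graph} has an arrow $i\to j$, $i\neq j$, if some node of series $i$ is a parent of some node of series $j$. The process is stationary, the noises are jointly independent, and the noises at times $\ge t$ are independent of the values at times $<t$. Ancestors and descendants are always proper.

Every node other than $a=(i,t)$ and its descendants is a function of the values before time $t$ and of the noises $N_b$, $b\ne a$, at times $\geq t$. Hence
\begin{equation}\label{eq:exo}
N_a\indep\big(X_b:\ b\neq a,\ b\text{ not a descendant of }a\big).
\end{equation}

\begin{definition}
A noise variable $N$ is \emph{admissible} if one of the following holds.
\begin{itemize}
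\item[(a)] It has a \emph{Gaussian component}: its law is the convolution of a nondegenerate Gaussian with an arbitrary law.
\item[(b)] It has a \emph{monotone heavy tail}: after possibly replacing $N$ by $-N$, it has an everywhere positive density that is nonincreasing near $+\infty$, and $\E e^{\varepsilon N}=\infty$ for all $\varepsilon>0$.
\end{itemize}
\end{definition}
Examples are Gaussians, finite Gaussian mixtures, Student and Cauchy laws, and the cubed Gaussian of Experiment~1 in \citet{PJS}. Admissible laws have positive densities. Every law with a density is a limit of admissible ones in total variation.

Let $v$ be a target node and $A$ a finite set of other nodes, the regressors. An \emph{additive fit} is a family of measurable functions $(g_a)_{a\in A}$. Its residual is
\[
R=X_v-\sum_{a\in A}g_a(X_a).
\]
The fit \emph{uses} $a$ if $g_a(X_a)$ is not almost surely constant. A used regressor is \emph{terminal} if it is an ancestor neither of $v$ nor of another used regressor. By acyclicity, a used regressor that is not an ancestor of $v$ is terminal or has a terminal descendant.

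\begin{theorem}\label{thm:sound}
Suppose that $R\indep X_a$ for each single $a\in A$.
\begin{itemize}
\item[(i)] If $F_a$ is bounded and $N_a$ is admissible for all $a\in A$, then every used regressor is an ancestor of $v$.
\item[(ii)] Without any bound: if $a$ is terminal and $N_a$ has a Gaussian component, then $g_a$ is affine almost everywhere.
\end{itemize}
\end{theorem}
Nothing is assumed about the mechanisms or noise laws of the target and of the nodes outside $A$. The proof uses only \eqref{eq:exo} and the form $X_a=F_a+N_a$ of the regressors, so it covers iid data as well. The affine exception in (ii) is real, since in a linear Gaussian model every least squares residual is independent of the regressors.

The second theorem concerns a cause $U+N$, with systematic part $U$ and noise $N$. It acts through a function $f$ on an effect with further inputs $W$ and noise $M$. A function is \emph{almost periodic} if it is a uniform limit of trigonometric polynomials with real frequencies.

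\begin{theorem}\label{thm:periodic}
Let $N$, $M$ and the pair $(U,W)$ be independent. Assume that $N$ has a positive density, that $W$ has moments of all orders, and that $\E e^{\varepsilon|U|}<\infty$ for some $\varepsilon>0$. Let $f$ be bounded and Lipschitz, and suppose that
\begin{equation}\label{eq:invisible}
N\indep f(U+N)+W+M.
\end{equation}
Then $f$ is almost periodic. If $U$ is bounded, then $f$ is periodic. Conversely, every periodic $f$ satisfies \eqref{eq:invisible} when $U$ is uniform on one period and $W=0$.
\end{theorem}
The dependence between $U$ and $W$ is arbitrary. This matters for time series, where both are functions of a common history. The step from almost periodic to periodic is the hardest one. Its first half adapts the use of Cohen's idempotent theorem in the theory of tilings of the line \citep{LM,KL}, which goes back to \citet{Meyer}. This yields one arithmetic progression on which $f$ is constant. The second half deduces from a single such progression that $f$ is periodic.

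\section{Consequences for TiMINo causality}\label{sec:alg}
We consider two classes of models \eqref{eq:model}, each with its class of fits.
\begin{itemize}
\item[(B)] \emph{Bounded.} Every $f_i$ is bounded and every noise is admissible. Fits may be any functions with $\E g_a(X_a)^2<\infty$.
\item[(G)] \emph{Gaussian.} The noises are centered nondegenerate Gaussians, and $F^j_t$ equals $\sum_{i,l}\beta_{jil}X^i_{t-l}$ plus a bounded function of the parents. The matrix $B(z)$ with entries $b_{ji}(z)=\sum_l\beta_{jil}z^l$ satisfies $\det(I-B(z))\ne0$ for $|z|\le1$. Each fitted $g_a$ is a linear plus a bounded function.
\end{itemize}

\begin{definition}
Fix an order $p$ and let $k\in S\subseteq V$. The target is $X^k_t$. The regressors are $X^k_{t-l}$ for $1\le l\le p$, and $X^i_{t-l}$ for $i\in S\setminus\{k\}$ and $0\le l\le p$. We say that $k$ \emph{passes on} $S$ if the residual of some fit is independent of each single regressor and of each single $X^i_{t+l}$ with $i\in S\setminus\{k\}$ and $1\le l\le p$.
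\end{definition}
This is the population version of the shifted tests in \citet{PJS}, with the target series tested on its past only. If $X^k_t$ has finite variance, a passing residual is uncorrelated with every additive fit. A passing fit is then the additive least squares fit, up to a constant. Algorithm~\ref{alg} is the corresponding version of their algorithm.

\begin{algorithm}[h]
\caption{TiMINo-gam with pairwise tests, population version}\label{alg}
\begin{algorithmic}[1]
\STATE Let $S$ be the set of observed series.
\WHILE{$S$ has more than one element}
\STATE Choose any $k$ that passes on $S$. If there is none, stop without a decision.
\STATE Draw $i\to k$ for each $i\in S\setminus\{k\}$ of which the passing fit uses a node.
\STATE Remove $k$ from $S$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Full causal discovery}
Let the model be additive, of order at most $p$:
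\begin{equation}\label{eq:additive}
X^j_t=\sum_{i\in V}\sum_{l=0}^p f_{jil}(X^i_{t-l})+N^j_t,\qquad f_{jil}\text{ Lipschitz}.
\end{equation}
Arrows correspond to nonconstant terms. A nonconstant $f_{jil}$ with $i\ne j$ is a \emph{cross mechanism}. A set $S\subseteq V$ is \emph{ancestral} if it contains the parents of its elements in the summary graph.

\begin{theorem}\label{thm:full}
Assume \eqref{eq:additive} with an acyclic summary graph, and one of the following.
\begin{itemize}
\item[(i)] The model is in class (B), and no cross mechanism is periodic.
\item[(ii)] The model is in class (G), no cross mechanism is almost periodic, and for no $i\neq j$ is $b_{ji}(z)$ a nonzero constant multiple of $1-b_{ii}(z)$.
\end{itemize}
Let $S$ be ancestral and $k\in S$. Then $k$ passes on $S$ if and only if $k$ has no child in $S$. Every passing fit equals the true mechanisms of $k$, almost everywhere and up to constants. In particular, if all series are observed, every run of Algorithm~\ref{alg} returns the summary graph.
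\end{theorem}
Thus a residual that passes the pairwise tests is, by \eqref{eq:exo}, jointly independent of the past of its own series and of the entire trajectories of the other series in $S$.

A nonconstant almost periodic function is bounded and has no limit at either end of the line. Mechanisms that saturate, decay or grow therefore meet the non-periodicity conditions. The condition on $b_{ji}$ holds automatically if no instantaneous effect has a linear part. Some condition of this kind is needed, because class (G) contains the iid linear Gaussian models.

\subsection{Partial causal discovery}
When no series passes, \citet[Section~5.2]{PJS} discard some series and continue with the rest. The discarded series then act as hidden variables. Searching over many subsets might therefore be expected to produce false arrows.

\begin{corollary}\label{cor:partial}
Let the model be in class (B), or in class (G) with $B(z)$ diagonal. It need not be additive, and its summary graph may have cycles. Let $S\subseteq V$ and $p$ be arbitrary. If a passing fit for $k$ on $S$ uses a node of a series $i\neq k$, then the true summary graph has a directed path from $i$ to $k$.
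\end{corollary}
In these classes, every arrow drawn by the full or the partial procedure is a true ancestral relation, whichever series were hidden or discarded. A diagonal $B(z)$ allows each series its own linear autoregression.

\subsection{Weaknesses}
(i) The results concern distributions. We prove no rates for estimated residuals.
(ii) Laplace, logistic and uniform noise are not admissible, and we leave them open. Theorem~\ref{thm:sound} is false without some condition on the noise (Example~3).
(iii) In class (G) the fit is restricted to the function class of the model.
(iv) We give no guarantee for non-additive regression.
(v) Corollary~\ref{cor:partial} certifies the arrows that are drawn. It says nothing about missing arrows or the size of effects.

\section{Examples}\label{sec:ex}

{\bf Example 1: Every periodic mechanism can be missed.}
Let $f$ be nonconstant with period $\tau$, and consider
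\[
X_t=2\operatorname{dist}(X_{t-1},\tau\Z)+N_t,\qquad Y_t=f(X_{t-1})+M_t,
\]
with arbitrary noise laws. If $X_{t-1}$ is uniform modulo $\tau$, then $2\operatorname{dist}(X_{t-1},\tau\Z)$ is uniform on $[0,\tau]$. So $X_t$ is uniform modulo $\tau$, whatever the value of $N_t$. Take the stationary solution with this property. Given $N_t$, every $X_s$ is uniform modulo $\tau$: by independence for $s<t$, and by induction for $s\geq t$. Hence $N_t\indep Y_s$ for every $s\in\Z$. The cause $X$ passes as a sink, however many shifts are tested, and Algorithm~\ref{alg} may return the empty graph.

\medskip\noindent
{\bf Example 2: In class (G), a non-periodic mechanism can be missed.}
Put
\[
\Theta(x)=e^{\ii x}\,\frac{2e^{\ii\sqrt2x}-1}{2-e^{\ii\sqrt2x}},\qquad f=\operatorname{Re}\Theta .
\]
Then $|\Theta|=1$, and $f$ is smooth and Lipschitz. It is not periodic, since the frequencies $1$ and $1+\sqrt2$ both occur. For $m\ge1$, the power $\Theta^m$ is an absolutely convergent series with frequencies $m+b\sqrt2$, $b=0,1,\dots$. (One-sided spectra of this kind also underlie the crystalline measures of \citealp{KS}.) Lemma~\ref{lem:interp} provides a Gaussian $Z$ and a Lipschitz $h$, with $h(x)-x$ bounded, such that the characteristic function of $h(Z)$ vanishes at all these frequencies. So $\Theta(h(Z)+n)$ is uniform on the circle for every $n\in\R$. Let $Z_t$ be iid copies of $Z$, and let
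\[
X_t=h(Z_{t-1})+N_t,\qquad Y_t=f(X_{t-1})+M_t
\]
with Gaussian noises. Then $N_t\indep Y_{t+1}$, and no other tested variable involves $N_t$. Thus $X$ passes although it has a child. Theorem~\ref{thm:full}(ii) becomes false if ``almost'' is deleted.

\medskip\noindent
{\bf Example 3: The noise matters.}
Let $q(x)\propto2^{-|\lfloor x\rfloor|}$ and $s=1_{[1,\infty)}$. Let $X$ have density proportional to $2^{s(x)}q(x)$, and let $Y=s(X)+N$, where $N$ has density $q$. Since $q(y-1)=4^{s(y)}q(y)/2$, the joint density is proportional to $q(x)q(y)4^{s(x)s(y)}$. This is symmetric, so $X-s(Y)\indep Y$. A positive noise density is therefore not enough for Theorem~\ref{thm:sound}(i).

\medskip\noindent
{\bf Example 4: Additivity matters for completeness.}
Let $X_t$, $Z_t$ and $M_t$ be independent standard Gaussians, and put $\alpha_t=\arctan X_t$ and
\[
Y_t=\tanh\big(Z_{t-1}\cos\alpha_{t-1}+Z_{t-2}\sin\alpha_{t-1}\big)+M_t .
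\]
The mechanism is bounded and has limits as $X_{t-1}\to\pm\infty$. Given $X_{t-1}$, the argument of $\tanh$ is standard Gaussian, so $X$ passes.

\section{Conclusions and Future Work}
For additive regression and the model classes above, testing one lagged variable at a time is enough. The tests never accept a false ancestor in a bounded system, even with hidden series. In a fully observed additive system, the only mechanisms they can overlook are periodic, or almost periodic once linear parts are allowed.

Three questions remain. (1) For exactly which noise laws does Theorem~\ref{thm:sound}(i) hold? (2) Which almost periodic functions can be missed in class (G)? (3) How large is the pairwise dependence left by a wrong fit? A lower bound would be the first step towards finite-sample guarantees.

\section{Appendix}
We write $\varphi_Z$ for the characteristic function of $Z$. Besides Jensen's formula, Hadamard's factorization and the basic theory of almost periodic functions, we use three published results.
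\begin{itemize}
\item[(F1)] If $H\not\equiv0$ is entire of exponential type and bounded on $\R$, then $\int_\R\big|\log|H(s)|\big|(1+s^2)^{-1}ds<\infty$ \citep[Chapter~III]{Koosis}.
\item[(F2)] If the indicator of a subset $D$ of a discrete abelian group is the Fourier transform of a finite complex measure on the dual group, then $D$ lies in the coset ring, the Boolean algebra generated by the cosets of subgroups \citep{Cohen}.
\item[(F3)] If $D$ lies in the coset ring of the discrete group $\R$ and meets every bounded interval in a finite set, then $D$ differs by a finite set from a finite union of progressions $x_j+\tau_j\Z$ \citep{Rosenthal}; see also \citet{KL}.
\end{itemize}

\subsection{Soundness}

\begin{lemma}\label{lem:affine}
Let $Y=F+N$, where $N\indep(F,W)$ and $N$ has a Gaussian component. If $g$ is measurable and $R=W-g(Y)$ is independent of $Y$, then $g$ is affine almost everywhere.
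\end{lemma}
\begin{proof}
Only the joint law matters. We may therefore move the non-Gaussian part of $N$ into $F$ and rescale, so that $N$ is standard Gaussian. For real $\theta$ put
\[
A_\theta(z)=\E\exp(\ii\theta W+zF-F^2/2).
\]
This is an entire function with $|A_\theta(z)|\le e^{(\operatorname{Re}z)^2/2}$. Given $Y=y$, the law of $(F,W)$ has density $e^{yF-F^2/2}/A_0(y)$ with respect to its unconditional law. Write $\E_y$ for the corresponding expectation. Independence gives, for each $\theta$,
\[
A_\theta(y)/A_0(y)=\varphi_R(\theta)e^{\ii\theta g(y)}\quad\text{for almost all }y .
\]
Choose $\theta_0>0$ such that $\varphi_R$ has no zero on $[0,\theta_0]$. For $0<\theta\le\theta_0$, the meromorphic function $Q_\theta=A_\theta/(\varphi_R(\theta)A_0)$ equals $e^{\ii\theta g}$ almost everywhere on $\R$. Hence $Q_\theta=(Q_{\theta/n})^n$ on $\mathbb C$ for every $n$. The order of a zero or pole of $Q_\theta$ would be divisible by every $n$, so there is none. Thus $A_\theta$ and $A_0$ have the same zeros, and both have order at most two. By Hadamard's factorization, $Q_\theta=e^{\ii P_\theta}$ with a polynomial $P_\theta$ of degree at most two. It is real on $\R$, because $|Q_\theta|=1$ there.

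For real $y$, differentiation and the Cauchy--Schwarz inequality give
\[
|\varphi_R(\theta)|^2P_\theta'(y)^2=\big|(A_\theta/A_0)'(y)\big|^2=\big|\E_y[e^{\ii\theta W}(F-\E_yF)]\big|^2\le(\log A_0)''(y).
\]
If $P_\theta$ had degree two, $\log A_0(y)$ would grow at least like a positive multiple of $y^4$. But $\log A_0(y)\le y^2/2$, so $P_\theta$ is affine. Let $c\theta_0$ be the slope of $P_{\theta_0}$. Then $P_{\theta_0/n}$ has slope $c\theta_0/n$, and $\exp\big(\ii\theta_0(g(y)-cy)/n\big)$ is almost everywhere constant for each $n$. Outside a null set, any two values of $g(y)-cy$ differ by an element of $\bigcap_n(2\pi n/\theta_0)\Z=\{0\}$.
\end{proof}

\begin{lemma}\label{lem:const}
Let $Y=F+N$, where $F$ is bounded and $N\indep(F,W)$ is admissible. If $g$ is measurable and $R=W-g(Y)$ is independent of $Y$, then $g(Y)$ is almost surely constant.
\end{lemma}
\begin{proof}
(a) Let $N$ have a Gaussian component of variance $\sigma^2$. By Lemma~\ref{lem:affine}, $g(y)=cy+b$ almost everywhere. Suppose $c\ne0$. We have $R=W'-cN$, where $W'=W-cF-b$ and $N\indep(W',F)$. Computing $\E e^{\ii\theta R+\ii sY}$ in two ways,
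\[
|\varphi_R(\theta)\varphi_F(s)\varphi_N(s)|=\big|\E e^{\ii\theta W'+\ii sF}\big|\,|\varphi_N(s-c\theta)|\le|\varphi_N(s-c\theta)| .
\]
Choose $\theta$ with $h=-c\theta>0$, so small that $\varphi_R(\theta)\ne0$ and $\varphi_N$ has no zero on $[0,h]$. Iterate the inequality $n$ times, take logarithms and integrate:
\[
\int_{nh}^{(n+1)h}\log|\varphi_N|\ \ge\ \int_0^h\log|\varphi_N|+nh\log|\varphi_R(\theta)|+\int_0^{nh}\log|\varphi_F| .
\]
Since $F$ is bounded, (F1) applies to $\varphi_F$, and the right-hand side is $o(n^2)$ in absolute value. The left-hand side is at most $-\sigma^2n^2h^3/2$. This is a contradiction.

(b) Let $N$ have a monotone heavy tail, say at $+\infty$, with density $q$. Let $|F|\le K$. There are $y_n\to\infty$ with $q(y_n+K+1)/q(y_n-K)\to1$. Otherwise this ratio would eventually stay below a constant less than one, and $q$ would decay exponentially. Fix $\theta$. For almost all $y$,
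\[
\varphi_R(\theta)e^{\ii\theta g(y)}=\frac{\E[e^{\ii\theta W}q(y-F)]}{\E\, q(y-F)} .
\]
Take such a $y$ in each interval $[y_n,y_n+1]$. By monotonicity, the weights $q(y-F)/\E q(y-F)$ tend to $1$ uniformly. Hence $|\varphi_R(\theta)|=|\varphi_W(\theta)|=|\varphi_R(\theta)|\,|\varphi_{g(Y)}(\theta)|$. So $|\varphi_{g(Y)}|=1$ near zero, and $g(Y)$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Let $a$ be terminal and put $W=R+g_a(X_a)$. Because the fit is additive, $W$ is almost surely a function of $X_v$ and of the other used regressors. None of these is a descendant of $a$, so $N_a\indep(F_a,W)$ by \eqref{eq:exo}. Lemma~\ref{lem:affine} with $Y=X_a$ gives (ii). Under the assumptions of (i), Lemma~\ref{lem:const} says that $a$ is not used. So there is no terminal regressor, which proves (i).
\end{proof}

\subsection{Periodicity}
Let $\Lambda\subset\R$ meet every bounded interval in a finite set. Let $\mathcal S_\Lambda$ be the space of bounded measurable functions whose distributional Fourier transform is supported in $\Lambda$. Our convention is $\hat\chi(\lambda)=\int\chi(x)e^{-\ii\lambda x}dx$. The space $\mathcal S_\Lambda$ is closed under bounded pointwise limits.

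Let $u\in\mathcal S_\Lambda$, and let $\chi$ be a Schwartz function with $\hat\chi$ compactly supported. Then $u*\chi$ is bounded and its Fourier transform has finite support, so it is a trigonometric polynomial. This has two consequences. First, if $u$ is uniformly continuous, it is a uniform limit of such convolutions and hence almost periodic. Second, comparing the means of $u e^{-\ii\lambda x}$ and $(u*\chi)e^{-\ii\lambda x}$ gives
\[
\hat u=2\pi\sum_{\lambda\in\Lambda}a_\lambda(u)\delta_\lambda,\qquad a_\lambda(u)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Tu(x)e^{-\ii\lambda x}dx,
\]
with $a_\lambda(u)=0$ for $\lambda\notin\Lambda$. Now assume in addition that
\begin{equation}\label{eq:count}
\#(\Lambda\cap[-r,r])\le C(1+r)\qquad(r\ge0).
\end{equation}
Since $|a_\lambda(u)|\le\|u\|_\infty$, we then have for every Schwartz function $\chi$ and every $x$
\begin{equation}\label{eq:series}
(u*\chi)(x)=\sum_{\lambda\in\Lambda}a_\lambda(u)\hat\chi(\lambda)e^{\ii\lambda x}.
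\end{equation}

\begin{lemma}\label{lem:ap}
Assume \eqref{eq:count}. Let $f$ be real, nonconstant, Lipschitz and almost periodic, with $1_{\{f>c\}}\in\mathcal S_\Lambda$ for every $c$. Then there are $c<\sup f$, $x_0\in\R$ and $\tau>0$ such that $f=c$ on $x_0+\tau\Z$.
\end{lemma}
\begin{proof}
Let $n_T(c)$ be the number of solutions of $f(x)=c$ in $[-T,T]$. By Banach's indicatrix formula, $\int n_T(c)\,dc=\int_{-T}^T|f'|\le2T\|f'\|_\infty$. Fatou's lemma along integers $T$ gives a level $c\in(\inf f,\sup f)$ with $\rho=\liminf_T n_T(c)/(2T)<\infty$. In particular, the set $\{f=c\}$ is locally finite.

Put $u=1_{\{f>c\}}$. Its distributional derivative is $\sum_xm(x)\delta_x$, where $m$ takes values in $\{0,\pm1\}$ and $D=\{m\ne0\}\subseteq\{f=c\}$. The set $D$ is infinite, because $f$ takes values above and below $c$ on every half-line. Integration by parts gives $|\lambda\int_{-T}^Tue^{-\ii\lambda x}dx|\le n_T(c)+2$, so $|\lambda a_\lambda(u)|\le\rho$ for all $\lambda$.

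Let $\chi$ be smooth and compactly supported with $\chi(0)=1$. Apply \eqref{eq:series} to the derivative of $x\mapsto\chi(rx)$:
\[
\sum_ym(y)\chi\big(r(x-y)\big)=\sum_{\lambda\in\Lambda}\ii\lambda a_\lambda(u)\,r^{-1}\hat\chi(\lambda/r)\,e^{\ii\lambda x}.
\]
As $r\to\infty$, the left-hand side tends to $m(x)$ for every $x$. By \eqref{eq:count}, the absolute sums of the coefficients on the right are bounded uniformly in $r\ge1$. View these coefficients as measures on the compact dual of the discrete group $\R$. A weak-$*$ cluster point has Fourier transform $m$. Its convolution square has Fourier transform $m^2=1_D$.

By (F2) and (F3), $D$ contains all but finitely many points of some $x_0+\tau\Z$ with $\tau>0$. The sequence $f(x_0+k\tau)$ is almost periodic and equals $c$ with finitely many exceptions. Hence it equals $c$ for all $k$.
\end{proof}

The counting step in the next proof is the classical argument behind the gap theorems of P\'olya and Levinson.

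\begin{lemma}\label{lem:gap}
Assume \eqref{eq:count}. Let $u$ be bounded and uniformly continuous with $u^m\in\mathcal S_\Lambda$ for all $m\ge1$. If $u$ vanishes on $I+\tau\Z$ for a nonempty open interval $I$, then some positive integer multiple of $\tau$ is a period of $u$.
\end{lemma}
\begin{proof}
We may assume that $I$ has length $\delta<\tau$. Let $J$ be the closed interval between $I$ and $I+\tau$, and let $x_J$ be its midpoint. For an almost periodic $w$ and $\omega\in\R$, put
\[
w_\omega(x)=\lim_{K\to\infty}\frac1K\sum_{k=0}^{K-1}w(x+k\tau)e^{-\ii\omega k\tau}.
\]
Approximation by trigonometric polynomials shows that the limit is uniform and that $w_\omega(x)e^{-\ii\omega x}$ has period $\tau$. It also shows that $a_\lambda(w_\omega)=a_\lambda(w)$ on the class $[\omega]=\omega+(2\pi/\tau)\Z$, and $a_\lambda(w_\omega)=0$ elsewhere. Call a class \emph{active} if $(u^m)_\omega\not\equiv0$ for some $m\geq1$. We first show that only finitely many classes are active.

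Let $w=u^m$ and $w_\omega\not\equiv0$. Since $w_\omega$ vanishes on $I+\tau\Z$, the entire function
\[
H(\lambda)=\int_Jw_\omega(x)e^{-\ii\lambda(x-x_J)}dx
\]
is not identically zero, and $|H(\lambda)|=\tau|a_\lambda(w)|$ for $\lambda\in[\omega]$. So every point of $[\omega]$ is a zero of $H$ or lies in $\Lambda$. For $E\subset\mathbb C$ write $\mathcal N_E(r)=\int_1^r\#\{z\in E:|z|\le s\}\,ds/s$. We have $|H(\lambda)|\le C'e^{(\tau-\delta)|\operatorname{Im}\lambda|/2}$. Jensen's formula and a direct count give
\[
\mathcal N_{\{H=0\}}(r)\le(\tau-\delta)r/\pi+O(\log r),\qquad \mathcal N_{[\omega]}(r)=\tau r/\pi+O(\log r).
\]
Therefore $\mathcal N_{\Lambda\cap[\omega]}(r)\ge\delta r/\pi-O(\log r)$. Distinct classes are disjoint, and $\mathcal N_\Lambda(r)\le C(r+\log r)$. So at most $\pi C/\delta$ classes are active.

Let $[\omega_1],\dots,[\omega_q]$ be the active classes and put $\zeta_j=e^{\ii\omega_j\tau}$. An almost periodic function is determined by its coefficients, so $u^m=\sum_j(u^m)_{\omega_j}$ for all $m\geq1$. Fix $x$ and put $s_k=u(x+k\tau)$. Each sequence $(s_k^m)_{k\in\Z}$ lies in the span of the $q$ sequences $(\zeta_j^k)_{k\in\Z}$. The first $q+1$ powers are thus linearly dependent, so $s$ takes only finitely many values.

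The sequence $s$ also satisfies a linear recurrence of order $q$, which can be run in both directions. Some block of $q$ consecutive values repeats, so $s$ is periodic. By linear independence of the sequences $(\zeta_j^k)$, only roots of unity occur in its expansion. Let $n$ be a common multiple of the orders of the roots of unity among the $\zeta_j$. Then $n$ does not depend on $x$, and $u(x+n\tau)=u(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
The converse holds because $U+n$ is uniform modulo the period for every $n$.

Assume \eqref{eq:invisible}. For small $\theta$ we have $\varphi_M(\theta)\ne0$. So $n\mapsto\E e^{\ii\theta(f(U+n)+W)}$ is constant almost everywhere, and by continuity everywhere. Differentiating at $\theta=0$ shows that for each $m\geq1$ the function
\[
n\mapsto\sum_{j=0}^m\binom mj\E\big[W^jf(U+n)^{m-j}\big]
\]
is constant. The functions $\kappa_j(\lambda)=\E[W^je^{\ii\lambda U}]$ are smooth with bounded derivatives. Taking Fourier transforms in $n$ gives
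\[
\sum_{j=0}^m\binom mj\kappa_j\,\widehat{f^{m-j}}=0\quad\text{on }\R\setminus\{0\}.
\]
Let $\Lambda=\{0\}\cup\{\lambda\in\R:\varphi_U(\lambda)=0\}$. This set is locally finite, because $\kappa_0=\varphi_U$ is analytic near $\R$. Outside $\Lambda$ we can divide by $\kappa_0$, so induction on $m$ gives $f^m\in\mathcal S_\Lambda$ for all $m\ge0$. In particular, $f$ is almost periodic. Polynomial approximation and bounded pointwise limits give $\psi(f)\in\mathcal S_\Lambda$ for every bounded Borel function $\psi$ on the closure of the range of $f$.

Now let $U$ be bounded and $f$ nonconstant. Then $\varphi_U$ is entire of exponential type, and Jensen's formula gives \eqref{eq:count}. Take $c,x_0,\tau$ from Lemma~\ref{lem:ap} and choose $c'\in(c,\sup f)$. As $f$ is Lipschitz, $u_1=(f-c')_+$ vanishes on $I+\tau\Z$ for an interval $I$ around $x_0$. By Lemma~\ref{lem:gap} it has a period $\tau_1$.

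Choose $x_1$ with $f(x_1)>c'$. Then $f=f(x_1)$ on $x_1+\tau_1\Z$. So $u_2=(c'-f)_+$ vanishes on $I_1+\tau_1\Z$ for an interval $I_1$ around $x_1$. By Lemma~\ref{lem:gap} again, a multiple of $\tau_1$ is a period of $u_2$. It is then a period of $f=c'+u_1-u_2$.
\end{proof}

\subsection{The algorithm}
In class (G), let $G$ be the stationary Gaussian solution of $G^j_t=\sum_{i,l}\beta_{jil}G^i_{t-l}+N^j_t$. For a fit whose functions $g_a$ have slopes $\gamma_a$, put $L=G_v-\sum_a\gamma_aG_a$. In both classes the noises have positive densities. Hence the law of finitely many distinct $X_a$ is equivalent to Lebesgue measure, and the same holds for the $G_a$.

\begin{lemma}\label{lem:lin}
In class (G), $R\indep X_a$ implies $\Cov(L,G_a)=0$.
\end{lemma}
\begin{proof}
By stability and stationarity, $X-G$ is the absolutely summable filter $(I-B(z))^{-1}$ applied to the bounded parts of the mechanisms. So $X_a-G_a$ and $R-L$ are bounded. Let $s\to\infty$ in $\log\E e^{s(R+X_a)}=\log\E e^{sR}+\log\E e^{sX_a}$. The bounded parts contribute $O(s)$. The terms of order $s^2$ give $\Var(L+G_a)=\Var L+\Var G_a$.
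\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Put $v=(k,t)$. Since $S$ is ancestral, all parents of $v$ are regressors, and every directed path that ends in $S$ stays in $S$. If $k$ has no child in $S$, no tested node is a descendant of $v$, and the true fit passes by \eqref{eq:exo}. Conversely, consider any passing fit for any $k\in S$.

\emph{Step 1: only ancestors of $v$ are used.} In case (i) this is Theorem~\ref{thm:sound}(i). In case (ii), Lemma~\ref{lem:lin} shows that $L$ is uncorrelated with $G_a$ for every tested node $a$. Put $\rho_h=\Cov(G^k_{t+h},L)$ and $\rho(z)=\sum_{h=0}^p\rho_hz^h$. Then $\rho_0=\Var L>0$. For $1\le h\le p$, the noises at time $t+h$ are independent of $L$. Taking covariances with $L$ in the equations for $G^k_{t+h}$ and for $G^j_{t+h}$, $j\in S\setminus\{k\}$, gives
\[
(1-b_{kk}(z))\rho(z)\equiv\rho_0,\qquad b_{jk}(z)\rho(z)\equiv\beta_{jk0}\,\rho_0\pmod{z^{p+1}}.
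\]
Hence $b_{jk}(z)=\beta_{jk0}(1-b_{kk}(z))$, as both sides have degree at most $p$. By assumption, $b_{jk}=0$ for all $j\in S\setminus\{k\}$.

So no regressor is a descendant of $v$ in the linear model $G$, and $N_v$ is uncorrelated with all regressors $G_a$. Linear regression is unique, so $L=N_v$ and the $\gamma_a$ are the true slopes. In particular, $g_a$ is bounded whenever $a$ is not a parent of $v$. By Theorem~\ref{thm:sound}(ii), a terminal regressor would have a bounded affine $g_a$ and would not be used. So there is none.

\emph{Step 2: the fit is the true one.} By Step 1, $R=N_v+\Delta$, where $\Delta=\text{const}+\sum_ad_a(X_a)$. The sum runs over the regressors that are ancestors of $v$, and $d_a$ is the true mechanism minus $g_a$. Each $d_a(X_a)$ is square integrable. For these $a$ we have $N_v\indep(\Delta,X_a)$ and $R\indep X_a$. Dividing by $\varphi_{N_v}(\theta)$ gives, for small $\theta$,
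\[
\E[e^{\ii\theta\Delta}d_a(X_a)]=\E e^{\ii\theta\Delta}\;\E d_a(X_a).
\]
Differentiation at zero yields $\Cov(\Delta,d_a(X_a))=0$. Summing over $a$ gives $\Var\Delta=0$. The law of the regressors is equivalent to Lebesgue measure, so each $d_a$ is constant almost everywhere. Thus $R=N_v$ up to a constant.

\emph{Step 3: $k$ has no child in $S$.} Suppose it has one. Let $l$ be the smallest lag of a cross mechanism from $k$ into $S$. Among the series in $S$ that receive one at lag $l$, let $j$ be the first in a topological order of the summary graph. Put $w=(j,t+l)$.

We claim that no parent of $w$ is a descendant of $v$. Parents in series $k$ other than $v$ lie before time $t$, by minimality of $l$. A path from $v$ to a parent outside series $k$ ends no later than $t+l$. It must therefore leave series $k$ at time $t$, by an arrow of lag $l$ into some series $j'$. From there it continues to $w$ by at least one instantaneous arrow. Then $j'$ is an ancestor of $j$ in the summary graph, contrary to the choice of $j$. This proves the claim.

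Hence, with $f=f_{jkl}$,
\[
X_w=f(F_v+N_v)+W+N_w,
\]
where $W$ collects the remaining terms. By the claim and \eqref{eq:exo}, the variables $N_v$, $N_w$ and the pair $(F_v,W)$ are independent. The node $w$ is tested, so $N_v\indep X_w$.

In case (i), $f$, $F_v$ and $W$ are bounded, so $f$ is periodic by Theorem~\ref{thm:periodic}. In case (ii), $\E[X_w\mid N_v=n]=\beta_{jkl}n+O(1)$ is constant, so $f$ is bounded. Both $F_v$ and $W$ are bounded perturbations of (possibly degenerate) Gaussians, so $f$ is almost periodic by Theorem~\ref{thm:periodic}. Either conclusion contradicts the assumptions.

Finally, $V$ is ancestral, and removing a sink from an ancestral set leaves it ancestral. The statement about Algorithm~\ref{alg} follows by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
In class (B), apply Theorem~\ref{thm:sound}(i). In class (G) with diagonal $B(z)$, the processes $G^i$ are independent. For $i\in S\setminus\{k\}$, let $L_i$ be the part of $L$ that comes from series $i$. Lemma~\ref{lem:lin} gives $\Var L_i=\Cov(L,L_i)=0$. So all slopes outside series $k$ vanish. By Theorem~\ref{thm:sound}(ii), every terminal regressor belongs to series $k$. Every used node outside series $k$ is therefore an ancestor of a node of series $k$.
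\end{proof}

\subsection{The construction for Example 2}

\begin{lemma}\label{lem:interp}
Let $\Lambda=\{\pm(a+b\sqrt2):a,b=0,1,2,\dots\}$. There are a centered Gaussian $Z$ and a Lipschitz function $h$, with $h(x)-x$ bounded, such that $\varphi_{h(Z)}$ vanishes on $\Lambda\setminus\{0\}$.
\end{lemma}
\begin{proof}
For integers $a,b$, not both zero, $|a+b\sqrt2|\,|a-b\sqrt2|\ge1$. So distinct points of $\Lambda\cap[-r,r]$ are at least $1/(5r)$ apart. For $\lambda\in\Lambda\setminus\{0\}$ let
\[
P_\lambda(\xi)=\prod_{\mu\in\Lambda\setminus\{\lambda\},\ |\mu|\le2|\lambda|}\frac{\xi-\mu}{\lambda-\mu},\qquad K_\lambda(\xi)=P_\lambda(\xi)e^{-\sigma^2(\xi-\lambda)^2/4},
\]
where $\sigma^2\ge160$. Suppose the product has $n$ factors, $n_1$ of them with $\mu<\lambda$. Its denominator has modulus at least $n_1!\,(n-n_1)!\,(10|\lambda|)^{-n}\ge n!\,(20|\lambda|)^{-n}$. Hence, for complex $\xi$,
\[
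|P_\lambda(\xi)|\le\big(20|\lambda|(|\xi|+2|\lambda|)\big)^n/n!\le\exp(50\lambda^2+10|\xi|^2).
\]
We have $K_\lambda(\lambda)=1$, and $K_\lambda(\mu)=0$ for all other $\mu\in\Lambda$ with $|\mu|\le2|\lambda|$. For $|\mu|>2|\lambda|$ we have $|K_\lambda(\mu)|\le\exp(23\mu^2-\sigma^2\mu^2/16)$.

Let $k_\lambda(x)=(2\pi)^{-1}\int K_\lambda(\xi)e^{-\ii\xi x}d\xi$, and let $\gamma_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Moving the contour to $\xi=\lambda+s-2\ii x/\sigma^2$, $s\in\R$, gives
\[
|k_\lambda(x)|\le\frac1{2\pi}e^{70\lambda^2-x^2/\sigma^2+40x^2/\sigma^4}\int e^{20s^2-\sigma^2s^2/4}ds\le2e^{70\lambda^2}\gamma_\sigma(x).
\]
Consider the linear system
\[
\sum_{\lambda\in\Lambda\setminus\{0\}}c_\lambda K_\lambda(\mu)=-e^{-\sigma^2\mu^2/2},\qquad\mu\in\Lambda\setminus\{0\},
\]
in the norm $\|c\|=\sum|c_\lambda|e^{70\lambda^2}$. Its operator differs from the identity by at most $\sum_{\mu\ne0}\exp(93\mu^2-\sigma^2\mu^2/16)$. This bound and the norm of the right-hand side tend to zero as $\sigma\to\infty$. For large $\sigma$ there is thus a solution with $\|c\|\le1/4$.

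Put $\kappa=\gamma_\sigma+\operatorname{Re}\sum c_\lambda k_\lambda$. Then $\gamma_\sigma/2\le\kappa\le3\gamma_\sigma/2$, and $\kappa$ has integral one because $K_\lambda(0)=0$. Its characteristic function vanishes on $\Lambda\setminus\{0\}$; taking the real part preserves this because $\Lambda=-\Lambda$.

Let $Z$ have density $\gamma_\sigma$, and let $h$ be the increasing map for which $h(Z)$ has density $\kappa$. The Gaussian tail probabilities at $x$ and at $h(x)$ agree within a factor of two. By Mills' ratio, $h(x)-x=O(1/|x|)$ as $|x|\to\infty$. Therefore $h(x)-x$ and $h'(x)=\gamma_\sigma(x)/\kappa(h(x))$ are bounded.
\end{proof}

\end{document}
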